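\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\real}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\xs}{\mathsf{x}^\star}
\newcommand{\pwc}{p_{\mathrm{wc}}}
\newcommand{\pTM}{p_{\mathrm{TM}}}
\newcommand{\rQ}{r_{\mathrm{Q}}}
\newcommand{\rS}{r_{\mathrm{S}}}
\newcommand{\rP}{r_{\mathrm{P}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf The Exact Convergence Rate of the High-Resolution Model of the Triple Momentum Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, George and Kia modeled the triple momentum (TM) method by a high-resolution ordinary differential equation (ODE) and estimated its rate of convergence on smooth strongly convex costs. Maskan et al.\ later improved the estimate. Here we determine the worst-case rate exactly. For arbitrary parameters, we characterize it by a family of frequency-domain inequalities and give explicit two-sided bounds. For the TM parameters, we show that one frequency suffices at every condition number $\kappa$. This gives a scalar formula for the rate, which is attained by a cost on $\real^3$ from the standard initialization. Quadratic costs are the worst case if and only if $\kappa\ge\kappa_0\approx189.5$. In that range the rate has a closed form and holds with an explicit constant. For $1<\kappa<\kappa_0$, a logarithmic spiral generated by a nonquadratic cost is strictly slower. Numerical values illustrate the results.
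\end{abstract}

\section{Introduction}

Continuous-time models make accelerated optimization algorithms accessible to the tools of control theory. High-resolution ODEs~\cite{Shi} are particularly useful because they keep the terms that distinguish one momentum method from another. Their convergence is usually studied with a Lyapunov function. This gives a guaranteed rate, but it does not show whether the guarantee is limited by the model or by the analysis.

For the triple momentum (TM) method~\cite{TM}, a high-resolution ODE was derived by Sun, George and Kia~\cite{SGK}. Their main theorem proves exponential convergence for arbitrary parameters, at a rate $p^\star\le\frac12\sqrt\mu$, where $2\sqrt\mu$ is the friction coefficient. For the TM parameters, Maskan, Zygalakis, Eftekhari and Yurtsever~\cite[Corollary~2]{Maskan} raised the guarantee to $\frac43\sqrt\mu$. This is the best rate we know of for this model. Other TM models, with different coefficients, are analyzed in~\cite{KY,Maskan}.

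Sharp results are available for related systems. For the heavy-ball ODE, Lyapunov and Popov-type estimates appear in~\cite{ADR,Gannot}. Pasechnyuk-Vilensky and Tak\'a\v{c}~\cite{PT2} used mixtures of spirals to prove the sharp exponent of that ODE when the smoothness constant is unrestricted. In discrete time, exact rates have been characterized by measures on frequencies for Nesterov's method~\cite{PS}, the heavy-ball method~\cite{PT1} and general stationary linear methods~\cite{PT2}. These works build on convex interpolation~\cite{THG} and on integral quadratic constraints (IQCs)~\cite{ZF,LRP}, and their worst cases can require several frequencies. They do not give the rate of the ODE of~\cite{SGK} at a fixed condition number.

In this paper, we determine that rate (Theorem~\ref{thm:main}). We first characterize it for all the parameters allowed in~\cite{SGK}. This step is a continuous-time counterpart of~\cite{PS,PT1,PT2}. We take from those papers the idea of realizing a measure by spirals, and from~\cite{PT1} the idea of adding a coordinate to start from rest. Our main step is a condition under which the optimal measure can be taken to be a point mass. We verify it for the TM parameters at every condition number. The resulting rate is always strictly larger than $\frac43\sqrt\mu$ and cannot be improved. Finally, we find the condition number at which quadratic costs become the worst case.

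\emph{Notations}: $\mathcal S_{M,L}$ is the class of $M$-strongly convex functions with $L$-Lipschitz gradient. We identify $\mathbb C$ with $\real^2$. Divided differences of a function $K$ are written $K[x_1,x_2]$ and $K[x_1,x_2,x_3]$. A convex function $g$ with $L'$-Lipschitz gradient satisfies
\begin{equation}\label{eq:coco}
g(\mathsf y)\ge g(\mathsf x)+\ip{\nabla g(\mathsf x)}{\mathsf y-\mathsf x}+\tfrac1{2L'}\|\nabla g(\mathsf y)-\nabla g(\mathsf x)\|^2 .
\end{equation}

\section{Problem definition}

We consider the minimization of $f\in\mathcal S_{M,L}$ over $\real^n$, where $0<M<L$. The minimizer is $\xs$, and we let
\[
\kappa=L/M,\qquad \theta=\kappa^{-1/2},\qquad \rho=1-\theta .
\]
The TM method is the iteration $\epsilon_{k+1}=\epsilon_k+\beta(\epsilon_k-\epsilon_{k-1})-\alpha\nabla f(\epsilon_k+\gamma(\epsilon_k-\epsilon_{k-1}))$, with output $\epsilon_k+\delta(\epsilon_k-\epsilon_{k-1})$ and parameters
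\begin{equation}\label{eq:TM}
(\alpha,\beta,\gamma,\delta)=\Big(\frac{1+\rho}L,\ \frac{\rho^2}{2-\rho},\ \frac{\rho^2}{(1+\rho)(2-\rho)},\ \frac{\rho^2}{1-\rho^2}\Big).
\end{equation}
Our objective is to find the best exponential rate that the continuous-time model of this iteration guarantees on $\mathcal S_{M,L}$.

\section{Continuous-Time Representation of the TM Method}

For $\alpha,\beta,\gamma,\delta>0$ with $\beta\neq1$, let $\mu=(1-\beta)^2/(\alpha(1+\beta)^2)$ and
\[
a=2\sqrt\mu,\qquad h=\gamma\sqrt\alpha,\qquad (F,m,\ell)=(1+\sqrt{\mu\alpha})\,(f,M,L).
\]
Then $F\in\mathcal S_{m,\ell}$, and the model of~\cite{SGK} is
\begin{equation}\label{eq:ODE}
\ddot\varepsilon+a\dot\varepsilon+\nabla F(Y)=0,\qquad Y=\varepsilon+h\dot\varepsilon,\qquad X=\varepsilon+\delta\sqrt\alpha\,\dot\varepsilon .
\end{equation}
The initialization used in~\cite{SGK} for the TM parameters is equivalent to $Y(0)=Y_0$, $\dot Y(0)=0$. It reads
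\begin{equation}\label{eq:init}
\dot\varepsilon(0)=\frac{h\nabla F(Y_0)}{1-ah},\qquad \varepsilon(0)=Y_0-h\dot\varepsilon(0).
\end{equation}

Let $\xi=(\varepsilon-\xs,\dot\varepsilon)$. The \emph{worst-case rate} $\pwc$ is the supremum of all $p$ for which
\begin{equation}\label{eq:rate}
\|\xi(t)\|^2\le C\ee^{-pt}\|\xi(0)\|^2,\qquad t\ge0,
\end{equation}
holds with a constant $C$ independent of $n$, $f\in\mathcal S_{M,L}$ and $\xi(0)$. Such a bound gives the same rate for $f(Y)-f(\xs)$ and $f(X)-f(\xs)$. For the parameters~\eqref{eq:TM} we write $\pTM$ for $\pwc$. In the proofs we take $\xs=0$ and $f(\xs)=0$.

\subsection{Frequency-domain description}

On the cost $F=\frac\lambda2\|\cdot\|^2$, the characteristic polynomial of~\eqref{eq:ODE} is $\chi_\lambda(s)=s^2+as+\lambda(1+hs)$. For a trial exponent $r>0$, define
\[
q_\lambda=\frac{\chi_\lambda(-r)}{r^2},\qquad d_\lambda=\frac{a+h\lambda}r-2,\qquad q=q_m,\qquad d=d_m,\qquad j=d_\ell-d>0,
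\]
\begin{equation}\label{eq:RJ}
R(x)=(q_\ell-x)(q-x)+d\,d_\ell\,x,\qquad J(x)=d\,(q_\ell-x)+d_\ell\,(x-q).
\end{equation}
Throughout, $x=\omega^2$ is a squared frequency. Rescaling time replaces $(a,h,m,\ell,r)$ by $(a/r,hr,m/r^2,\ell/r^2,1)$ and leaves these quantities unchanged. We call this \emph{normalizing $r=1$}. After normalization,
\begin{equation}\label{eq:norm}
m=1+d+q,\qquad j=h(\ell-m),\qquad q_\ell=q+\ell-m-j,
\end{equation}
and $\chi_\ell(s)\overline{\chi_m(s)}=R(x)-\ii\omega J(x)$ at $s=-1+\ii\omega$.

We call $r$ \emph{feasible} if some probability measure $\nu$ on $[0,\infty)$ with finite fourth moment satisfies
\begin{equation}\label{eq:feas}
\int\Psi_\tau(\omega)\dd\nu(\omega)\le0\quad\text{for all }\tau\in\real,
\end{equation}
where
\[
\Psi_\tau(\omega)=R(x)(\cosh\tau-\cos\omega\tau)+J(x)(x\sinh\tau-\omega\sin\omega\tau).
\]

Three exponents will appear. Let $\rQ$ be the least value of $-\operatorname{Re}s$ over the roots of $\chi_m\chi_\ell$. Then $r<\rQ$ if and only if $q,q_\ell,d,d_\ell>0$. Since $q_\lambda$ and $d_\lambda$ are affine in $\lambda$, the worst-case rate on quadratic costs is $2\rQ$. Next, for $\omega>0$ let $T=T(\omega)$ be the unique positive solution of the first equation below, and put
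\begin{equation}\label{eq:T}
\omega T=\pi+2\arctan\big(\omega\coth(T/2)\big),\qquad \Theta(x)=\coth(T/2),\qquad\Theta(0)=1 .
\end{equation}
The function $\Theta$ does not depend on any parameter. We define
\begin{align}
\rS&=\inf\{r>0:\ R(x)+x|J(x)|\,\Theta(x)\le0\text{ for some }x\ge0\},\label{eq:rS}\\
\rP&=\inf\{r>0:\ R(x)+x|J(x)|\le0\text{ for some }x\ge0\}.\label{eq:rP}
\end{align}

\subsection{The TM parameters}

Let
\begin{gather*}
\Omega=\frac2{2-\rho\theta}\sqrt{\frac M{1+\rho}},\qquad B=2+\rho+\theta\rho^2=3-2\theta^2+\theta^3,\\
\Delta=B^2-8+2\rho^2\theta^2,\qquad U=20+24\rho-\rho^2-4\rho^4 .
\end{gather*}
Note that $2\le B\le3$ and $20\le U\le39$. Substituting~\eqref{eq:TM} gives
\begin{equation}\label{eq:TMcoef}
a=(2+\rho)\Omega,\qquad hm=\theta\rho^2\Omega,\qquad a+hm=B\Omega,\qquad m=(2-\tfrac12\rho^2\theta^2)\Omega^2 .
\end{equation}
Since $\theta\rho^2\le\frac4{27}$, we have $h(a+hm)<\frac14$. Hence $ah<\frac14$. For $r\le B\Omega/2$ we also get $hr<\frac18$ and $q_\ell>q$. Thus $\rQ$ is determined by $\chi_m$:
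\[
2\rQ=\big(B-\sqrt{\max\{\Delta,0\}}\big)\Omega .
\]
After normalizing $r=1$ and writing $\sigma=2+d$, equation~\eqref{eq:TMcoef} yields
\begin{equation}\label{eq:TMnorm}
hm=\frac{\theta\rho^2\sigma}B,\qquad j=\frac{(1-\theta^2)\rho^2\sigma}{\theta B},\qquad
E:=m-\frac{2\sigma^2}9=q+\frac{(1-d)(1+2d)}9=\frac{\sigma^2\theta^2U}{18B^2}.
\end{equation}

\section{Convergence Analysis}

We start by describing the curves that solve~\eqref{eq:ODE} for some cost. This is the interpolation argument of~\cite{THG}, applied to a curve. For a $C^2$ curve $\varepsilon$ on $[0,\infty)$ in a real Hilbert space and a scalar function $\psi$, put
\[
u=-\chi_m(\partial_t)\varepsilon,\qquad w=\chi_\ell(\partial_t)\varepsilon,\qquad
D(t,t')=\psi(t')-\psi(t)-\ip{u(t)}{w(t')-w(t)} .
\]
Note that $u+w=(\ell-m)Y$.

\begin{lem}[Trajectories of~\eqref{eq:ODE}]\label{lem:int}
Let $\varepsilon$ solve~\eqref{eq:ODE} in $\real^n$, and put $g=F-\frac m2\|\cdot\|^2$ and $\psi=(\ell-m)g(Y)-\frac12\|u\|^2$. Then $D\ge0$, $0\le\psi\le\ip uw$, and $\dot\psi=\ip u{\dot w}$ almost everywhere.

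Conversely, let $\varepsilon$ be a $C^2$ curve in a Hilbert space with $\varepsilon,\dot\varepsilon,\ddot\varepsilon\to0$. If $D\ge0$ for some $\psi$, then $\varepsilon$ solves~\eqref{eq:ODE} for some $F\in\mathcal S_{m,\ell}$ with minimizer $0$.
\end{lem}

\begin{proof}
Along a solution, $u=\nabla g(Y)$. The inequalities follow from~\eqref{eq:coco} with $L'=\ell-m$, applied to pairs among $Y(t)$, $Y(t')$ and $0$. The formula for $\dot\psi$ is the chain rule.

For the converse, let $\Phi(v)=\sup_t\{\psi(t)+\ip{u(t)}{v-w(t)}\}$. This function is closed and convex. Since $D\geq0$, we have $\Phi(w(t))=\psi(t)$ and $u(t)\in\partial\Phi(w(t))$. The Moreau envelope $\hat\Phi(v)=\min_{v'}\{\Phi(v')+\frac12\|v-v'\|^2\}$ is therefore convex, has a $1$-Lipschitz gradient, and satisfies $\nabla\hat\Phi(u+w)=u$. Set
\[
F(v)=\tfrac m2\|v\|^2+(\ell-m)^{-1}\hat\Phi((\ell-m)v).
\]
Then $F\in\mathcal S_{m,\ell}$ and $\nabla F(Y)=mY+u=-\ddot\varepsilon-a\dot\varepsilon$. Letting $t\to\infty$ gives $\nabla F(0)=0$.
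\end{proof}

\begin{lem}[Exact rate for arbitrary parameters]\label{lem:exact}
The number $\pwc/2$ is the smallest feasible exponent.
\end{lem}

\begin{proof}
Let $r$ be feasible and normalize $r=1$. In the real Hilbert space $L^2(\nu;\mathbb C)$, take $\varepsilon(t)=\ee^{(-1+\ii\omega)t}$ and $\psi(t)=\frac12\ee^{-2t}\int(xJ-R)\dd\nu$. Substitution gives
\[
D(t,t+\tau)=-\ee^{-2t-\tau}\int\Psi_\tau\dd\nu\ge0 .
\]
By Lemma~\ref{lem:int}, $\varepsilon$ is a trajectory, and $\|\xi(t)\|=\ee^{-t}\|\xi(0)\|$. Restrict its cost to increasing finite-dimensional subspaces with dense union. The restrictions lie in $\mathcal S_{m,\ell}$. By Gronwall's inequality, their trajectories from the projected initial state converge to $\xi$ on bounded intervals. So~\eqref{eq:rate} passes to the limit, and $\pwc\le2r$.

The exponent $\rQ$ is feasible, since $\Psi_\tau$ vanishes at the frequency of the corresponding root. Hence $\pwc<\infty$. Also $\pwc>0$. Indeed, $F(Y)+\frac{1+ah}2\|\dot\varepsilon\|^2$ is uniformly comparable to $\|\xi\|^2$, and so is the negative of its derivative, which equals $h\|\nabla F(Y)+a\dot\varepsilon\|^2+a\|\dot\varepsilon\|^2$.

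It remains to show that $r=\pwc/2$ is feasible. Normalize $r=1$. For $r'<1$, the supremum of $\int_0^\infty\ee^{2r't}\|\xi\|^2\dd t/\|\xi(0)\|^2$ over all nonzero trajectories is finite. We claim that it is unbounded as $r'\uparrow1$; this is Datko's argument~\cite{Datko}. If it were bounded by $C_0$, then $V(t)=\int_t^\infty\ee^{2(t'-t)}\|\xi(t')\|^2\dd t'$ would satisfy
\[
V\le C_0\|\xi\|^2,\qquad \dot V=-2V-\|\xi\|^2\le-(2+1/C_0)V .
\]
Since $\|\dot\xi\|\le C\|\xi\|$, the function $V$ also dominates a fixed positive multiple of $\|\xi\|^2$. This would give $\pwc>2$.

The class is invariant under spatial dilation. So there are $r_k\uparrow1$ and trajectories with
\[
\int_0^\infty\ee^{2r_kt}\|\xi_k\|^2\dd t=1,\qquad \|\xi_k(0)\|\to0 .
\]
In particular $\|\xi_k\|\to0$ uniformly on bounded intervals. Because $\nabla F$ is Lipschitz, $\|\ddot\varepsilon_k\|+\|\dddot\varepsilon_k\|\le C\|\xi_k\|$ almost everywhere. Thus $v_k=\ee^{r_kt}\varepsilon_k$ is bounded in the Sobolev space $H^3$ and bounded away from zero in $H^1$. Extend $v_k$ to $t<0$ by its second-order Taylor polynomial at $0$ times a fixed cutoff. The added part is $o(1)$ in $H^3$.

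Let $\nu_k$ be the image of $\|\hat v_k(\omega)\|^2\dd\omega/2\pi$ under $\omega\mapsto|\omega|$, where $\hat v_k$ is the Fourier transform. The integrals $\int(1+\omega^6)\dd\nu_k$ are bounded. So a subsequence converges to a measure $\nu$ against all continuous functions that are $O(1+\omega^5)$. The $H^1$ lower bound gives $\nu\ne0$.

Fix $\tau$, and put $\tilde u_k=-\chi_m(\partial_t-r_k)v_k$ and $\tilde w_k=\chi_\ell(\partial_t-r_k)v_k$. Integration by parts and $\dot\psi=\ip u{\dot w}$ give
\[
2r_k\int_0^\infty\ee^{2r_kt}\psi_k\dd t=-\int_\real\ip{\tilde u_k}{\dot{\tilde w}_k-r_k\tilde w_k}\dd t+o(1).
\]
Therefore
\begin{align*}
0&\le\int_{|\tau|}^\infty\ee^{r_k(2t+\tau)}D_k(t,t+\tau)\dd t\\
&=\int_\real\Big\langle\tilde u_k,\ \cosh(r_k\tau)\tilde w_k+\frac{\sinh(r_k\tau)}{r_k}\dot{\tilde w}_k-\tilde w_k(\cdot+\tau)\Big\rangle\dd t+o(1).
\end{align*}
By Parseval's identity, the last integral tends to $-\int\Psi_\tau\dd\nu$. Normalizing $\nu$ proves~\eqref{eq:feas}.
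\end{proof}

A point mass in~\eqref{eq:feas} corresponds to a planar logarithmic spiral. The next lemma identifies the most restrictive value of $\tau$ for such a curve.

\begin{lem}[Single spirals]\label{lem:spiral}
For $x>0$ and $\tau\ne0$, let
\[
\Theta_\tau(x)=\frac{\sinh\tau-\omega^{-1}\sin\omega\tau}{\cosh\tau-\cos\omega\tau}.
\]
Then $\max_\tau|\Theta_\tau(x)|=\Theta_{T(\omega)}(x)=\Theta(x)$. The function $T$ is decreasing, and $\Theta$ is increasing, smooth on $(0,\infty)$ and continuous at $0$. The point mass at $\omega\ge0$ satisfies~\eqref{eq:feas} if and only if $R(x)+x|J(x)|\Theta(x)\le0$.
\end{lem}

\begin{proof}
The function $\tau\mapsto\Theta_\tau$ is odd and positive for $\tau>0$. It tends to $0$ at $0$ and to $1$ at $\infty$. Let $\mathsf S,\mathsf C$ be the hyperbolic sine and cosine of $\tau/2$, and let $\mathsf s,\mathsf c$ be the sine and cosine of $\omega\tau/2$. Then
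\[
\Theta_\tau=\frac{\mathsf{SC}-\mathsf{sc}/\omega}{\mathsf S^2+\mathsf s^2},\qquad
\partial_\tau\Theta_\tau=\frac{(\mathsf{Cs}-\omega\mathsf{Sc})(\mathsf{Cs}+\mathsf{Sc}/\omega)}{(\mathsf S^2+\mathsf s^2)^2}.
\]
At a positive zero of the first factor, $\Theta_\tau=\tanh(\tau/2)$. At a positive zero of the second, $\Theta_\tau=\coth(\tau/2)$. The maximum is therefore attained at the first positive zero of the second factor, which is $T$.

The difference of the two sides of the equation for $T$ has positive derivative in $T$. Its derivative in $\omega$ is at least $T-1/\omega>0$. Hence $T$ is smooth and decreasing, and $T>\pi/\omega$ gives $\Theta(0+)=1$. The last claim follows from $\Psi_\tau=(\cosh\tau-\cos\omega\tau)(R+xJ\Theta_\tau)$ and $\Psi_\tau(0)=R(0)(\cosh\tau-1)$.
\end{proof}

\subsection{Analysis via IQC}

Each inequality in~\eqref{eq:feas} comes from an IQC. We first use the limits $\tau\to\pm\infty$, which give a Popov-type test; compare~\cite{Gannot}. For $r<\rQ$, define
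\[
x_0=\sqrt{q\,q_\ell/(1+j)} .
\]

\begin{lem}[Popov-type bound]\label{lem:popov}
Let $r<\rQ$. If $r$ is feasible, then $R(x_0)+x_0J(x_0)\le0$, and $R(x)+x|J(x)|\le0$ for some $x\ge0$. Whether or not $r$ is feasible, the latter inequality implies $d<1$.
\end{lem}

\begin{proof}
Divide~\eqref{eq:feas} by $\cosh\tau$ and let $\tau\to\pm\infty$. This gives $\int(R+bxJ)\dd\nu\le0$ for all $|b|\le1$. Since $R(0)>0$ and $x_0$ minimizes $(R+xJ)/x$ over $x>0$, the first claim follows.

Let $I$ be the open interval between $q$ and $q_\ell$. We have $R>0$ on $[0,\infty)\setminus I$, so the case $b=0$ shows that $R\le0$ somewhere in $I$. On $\bar I$, the function $J$ has a constant nonzero sign. Thus $b_0=\max_{\bar I}(-R/(x|J|))\ge0$ is attained at some $x_*\in I$. If $b_0\ge1$, we are done. Otherwise take $b=\pm b_0$ with the sign of $J$ on $I$. The polynomial $R+bxJ$ has degree at most two, has a double zero at $x_*$, and is positive at $0$. It is therefore a positive multiple of $(x-x_*)^2$. So $\nu$ is the point mass at $\sqrt{x_*}$, and the cases $b=\pm1$ give the second claim.

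Finally, suppose $R(x)+x|J(x)|\le0$. Then $x\in I$. With $\bar q=\max\{q,q_\ell\}$, we have $|J(x)|\ge d(\bar q-x)$ and $-R(x)<x(\bar q-x)$. Hence $d<1$.
\end{proof}

To close the gap between $\rP$ and $\rS$, we use a finite $\tau$ matched to the critical frequency.

\begin{lem}[One frequency suffices]\label{lem:one}
Let $r<\rQ$ be feasible, and suppose that
\begin{equation}\label{eq:cond}
q<x_0\le\tfrac85,\qquad x_0J(x_0)\le9(1+j).
\end{equation}
Then some point mass satisfies~\eqref{eq:feas}.
\end{lem}

\begin{proof}
We have $q<x_0<q_\ell$. The function $J$ has slope $j$ and is positive on $[q,q_\ell]$. Let
\[
b=\max_{[q,q_\ell]}\frac{-R}{xJ\Theta}.
\]
Lemma~\ref{lem:popov} gives $b\ge1/\Theta(x_0)$, so the maximum is attained at an interior point $x_*=\omega_*^2$. If $b\ge1$, Lemma~\ref{lem:spiral} finishes the proof. Assume $b<1$.

The function $R/x+bJ\Theta$ has a local minimum, equal to zero, at $x_*$. Differentiating there gives
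\[
0\ge1+bj\,\Theta(x_*)-(1+j)x_0^2/x_*^2 .
\]
If $x_*>x_0$, then $b\Theta(x_*)\ge1$ and the right side is positive. Hence $x_*\le x_0\le\frac85$ and $x_*J(x_*)\le9(1+j)$.

Put $\tau=T(\omega_*)$ and $K(x)=x\Theta_\tau(x)$. We show below that there are $\eta_1,\eta_2\ge0$ such that, for all $x\ge0$,
\begin{equation}\label{eq:dd}
K[x_*,x]\ge1-\eta_1,\qquad K[x_*,x_*,x]\ge-\eta_2x_*/9,\qquad \eta_1+\eta_2<1 .
\end{equation}
Since $\Theta_\tau\le\Theta$ with equality at $x_*$, the function $R+bJK$ has a double zero at $x_*$. By the product rule for divided differences,
\[
\frac{R+bJK}{(x-x_*)^2}=1+bJ(x_*)K[x_*,x_*,x]+bjK[x_*,x]\ge1-b\eta_2+bj(1-\eta_1-\eta_2)>0 .
\]
Thus
\[
\tfrac{1+b}2\Psi_\tau+\tfrac{1-b}2\Psi_{-\tau}=(\cosh\tau-\cos\omega\tau)(R+bJK)
\]
vanishes at $\omega_*$ and is positive elsewhere. Any $\nu$ satisfying~\eqref{eq:feas} must then be the point mass at $\omega_*$.

To prove~\eqref{eq:dd}, use the Fourier series of the Poisson kernel and its conjugate:
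\[
K(x)=x+2\sum_{k\ge1}\ee^{-k\tau}A_{k\tau}(x),\qquad A_t(x)=\operatorname{Re}\big[(x+\ii\omega)\ee^{\ii\omega t}\big].
\]
If $\omega_1<\omega_2$ and one of them is $\omega_*$, then
\[
|A_t[\omega_1^2,\omega_2^2]|\le\Big|1+\frac{\ii}{\omega_1+\omega_2}\Big|+\frac{t\omega_1\sqrt{1+\omega_1^2}}{\omega_1+\omega_2}\le\sqrt{1+x_*}\Big(\frac1{\omega_*}+\frac t2\Big).
\]
Next, with $\varphi=\omega t$,
\[
\frac4{t^2}A_t''(x)=-\Big(1+\frac t{\varphi^2}\Big)\cos\varphi+\Big(t-3+\frac t{\varphi^2}\Big)\frac{\sin\varphi}\varphi .
\]
For $t\ge3.9$, this expression is at least $-(t+1)/4$:
\begin{itemize}
\item For $\varphi\le\pi$, it is at least $-1$, because $\sin\varphi\ge\max\{0,\varphi\cos\varphi\}$.
\item For $\pi\le\varphi\le3\pi/2$, it is at least $-0.22(1.11t-3)$, because $\cos\varphi\le0$ and $\sin\varphi/\varphi\ge-0.22$.
\item For $\varphi\ge3\pi/2$, we have $\varphi^2>22$. Its square is then at most $(1+\frac t{22})^2+\frac1{22}(\frac{23t}{22}-3)^2\le\frac{(t+1)^2}{16}$.
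\end{itemize}
Let $\varphi_*=\omega_*\tau$, and recall that $K[x_*,x_*,x]\ge\frac12\inf K''$. Provided $\tau\ge3.9$, summing over $k$ gives the first two inequalities of~\eqref{eq:dd} with
\[
\eta_1=\sqrt{1+x_*}\Big(1+\frac2{\varphi_*}\Big)\frac{\tau\ee^{-\tau}}{(1-\ee^{-\tau})^2},\qquad
\eta_2=\frac{9\tau^4(\tau+1)\ee^{-\tau}}{16\varphi_*^2}\cdot\frac{1+4\ee^{-\tau}+\ee^{-2\tau}}{(1-\ee^{-\tau})^4}.
\]
The function $\tau^4(\tau+1)\ee^{-\tau}$ is at most $5^5\ee^{-5}+4^4\ee^{-4}<25.75$, and it is less than $16.2$ for $\tau\ge7.25$. Since $T$ is decreasing and $\omega T(\omega)\ge\pi+2\arctan\omega$, we obtain
\[
\begin{array}{c|cc|cc}
x_*&\tau\ge&\varphi_*\ge&\eta_1\le&\eta_2\le\\\hline
{[1,8/5]}&3.9&3\pi/2&0.19&0.77\\
{[1/3,1]}&4.7&4\pi/3&0.10&0.89\\
{(0,1/3]}&7.25&\pi&0.01&0.93
\end{array}
\]
In every row $\eta_1+\eta_2<1$, which completes the proof.
\end{proof}

\begin{lem}[Verification for the TM method]\label{lem:TM}
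For the parameters~\eqref{eq:TM} and any $\kappa>1$, every feasible $r<\rQ$ satisfies~\eqref{eq:cond}.
\end{lem}

\begin{proof}
Normalize $r=1$. By Lemma~\ref{lem:popov}, $0<d<1$, so $\sigma<3$. In this proof write
\[
x=x_0,\qquad W=\frac{q_\ell}{1+j}-q,\qquad Z=\frac{J(x)}{1+j},
\]
so that $x^2=q(q+W)$. By~\eqref{eq:norm}, $(1+j)W=(\ell-m)(1-h(1+q))$. By~\eqref{eq:TMnorm}, $h(1+q)\le hm<1$. Hence $0<W\le(\ell-m)/(1+j)$ and $x>q$.

The inequality $R(x)/x+J(x)\le0$ of Lemma~\ref{lem:popov} expands to
\[
(1+j)\big[2(x-q)-(1-d)W\big]+djq+d(d+j)\le0 .
\]
Since $d<1$, it implies
\begin{equation}\label{eq:F}
2(x-q)+d^2\le(1-d)W .
\end{equation}
We also have $J(x)=(1+j)dW+j(x-q+dq)$ and $xJ(x)\le-R(x)\le q_\ell(x-q)$. These give
\begin{equation}\label{eq:Z}
Z\le dW+x,\qquad Z\le q+W-x\le W .
\end{equation}

\emph{Step 1: elimination of $\kappa$.} We claim that
\begin{equation}\label{eq:E}
\frac E{\sigma^2}\le\frac27\cdot\frac m{m+W},\qquad EW^2\le3.56\,m^2 .
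\end{equation}
From $W\le(\kappa-1)m$ we get $\theta^2\le m/(m+W)$. The first bound then follows from~\eqref{eq:TMnorm} and
\[
36B^2-7U=(2-6\rho)^2+\rho^2\big(151-72\rho-8\rho^2-36\rho^3(2-\rho)\big)\ge0 .
\]
For the second, $B\ge(1-\theta^2)(3+\theta^2)$ implies
\[
\Pi:=\frac{\theta B}{1-\theta^2}+3\rho^2\ge3-3\theta+3\theta^2+\theta^3\ge8-4\sqrt2 .
\]
Now $1+j\ge\sigma/3+j=(1-\theta^2)\sigma\Pi/(3\theta B)$, so $W\le3Bm/(\theta\sigma\Pi)$. Hence $EW^2\le Um^2/(2\Pi^2)\le3.56\,m^2$.

\emph{Step 2: $x\le8/5$.} Suppose $x>8/5$, and let $v=q/x\in(0,1)$. Then $W=x(1-v^2)/v$, and~\eqref{eq:F} gives
\[
d\le\frac{1-v}{1+v},\qquad \frac mx\le\frac5{4(1+v)}+v .
\]
If $v\le\frac14$, then $m/x\le\frac54$ and $E\ge q\ge\frac85v$. Therefore $EW^2/m^2\ge\frac{128}{125}(1-v^2)^2/v\ge3.6$, contradicting~\eqref{eq:E}.

If $v\ge\frac14$, we use that $(1+d+q)/(2+d)^2$ decreases in $d$. This and the bound on $m/x$ give
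\[
\frac E{\sigma^2}\ge\frac{2v(51+67v+36v^2)}{45(3+v)^2},\qquad \frac m{m+W}\le\frac{v(5+4v+4v^2)}{4+9v}.
\]
The first bound in~\eqref{eq:E} then requires $-597+2119v+2304v^2+1008v^3-180v^4\le0$. This is false on $[\frac14,1]$.

\emph{Step 3: $xZ\le9$.} Suppose $xZ>9$. By~\eqref{eq:Z}, $W>9/x$ and $dW>9/x-x>0$. Also $q\le x^2/W\le x^3/9<\frac12$.

We first check that $m\le2$, that is, $q\le1-d$. This is clear if $d\le\frac12$. If $d>\frac12$, it follows from~\eqref{eq:F} and
\[
qW=(x+q)(x-q)\le2.1(x-q)\le2(x-q)+d^2 .
\]
Thus~\eqref{eq:E} gives $EW^2\le14.24$.

On the other hand, let $y=(1-d)W$. Using $d^2\ge1-2y/W$ in~\eqref{eq:F} yields $y\ge y_0:=1+(16x-2x^3)/(9+2x)$. Therefore
\begin{align*}
EW^2&=(x^2-q^2)W+\frac y9(3dW+y)\ge9x-\frac{x^5}9+\frac{3y_0}x+\frac{y_0(y_0-3x)}9\\
&\ge\frac{16}3+\frac3x+Q(x),\qquad\text{where}\quad Q(x)=\frac{211}{27}x-\frac{11}{12}x^2-\frac{x^5}9 .
\end{align*}
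Here we used $y_0(y_0-3x)\ge-\frac94x^2$ and $\frac{48-6x^2}{9+2x}\ge\frac{16}3-\frac{32}{27}x-\frac23x^2$.

For $x\le1$, we have $Q(x)\ge6.78x$, so $EW^2\ge\frac{16}3+2\sqrt{20.34}>14.3$. For $1\le x\le\frac85$, concavity and the endpoint values give $Q(x)\ge6.78+3(x-1)$. Since $3/x\ge3-3(x-1)$, we get $EW^2>15$. Both cases contradict $EW^2\le14.24$.
\end{proof}

\subsection{The exact rate}

We can now state the main result. When $\Delta>0$, let $S=\sqrt\Delta$ and
\begin{equation}\label{eq:Gamma}
\Gamma(\theta)=\frac{(1-\theta^2)\rho^2}\theta+\frac{B-S}2-\frac U2\Big(\frac1{B-S}+\frac1{B+3S}\Big).
\end{equation}

\begin{thm}[Exact convergence rate of the TM ODE]\label{thm:main}
Consider~\eqref{eq:ODE} on $\mathcal S_{M,L}$, with $0<M<L$.

\smallskip\noindent(a) For all $\alpha,\beta,\gamma,\delta>0$ with $\beta\ne1$, the rate $\pwc$ is twice the smallest feasible exponent, and
\[
\min\Big\{\rQ,\frac{a+hm}3\Big\}\le\rP\le\frac{\pwc}2\le\rS\le\rQ .
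\]
(b) For the TM parameters~\eqref{eq:TM} and every $\kappa>1$,
\[
\pTM=2\rS>\tfrac43\sqrt\mu .
\]
Moreover, there are $f\in\mathcal S_{M,L}$ on $\real^3$, a trajectory initialized by~\eqref{eq:init}, and $c>0$ such that $f(Y(t))-f(\xs)\ge c\,\ee^{-\pTM t}$ for all large $t$.

\smallskip\noindent(c) The function $\Gamma$ has a unique zero $\theta_0$ in $(0,\frac18)$. Let $\kappa_0=\theta_0^{-2}\approx189.5$. If $1<\kappa<\kappa_0$, then $\pTM<2\rQ$. If $\kappa\ge\kappa_0$, then
\[
\pTM=2\rQ=\frac{2(B-\sqrt\Delta)}{2-\rho\theta}\sqrt{\frac M{1+\rho}},
\]
and every trajectory initialized by~\eqref{eq:init} satisfies
\begin{equation}\label{eq:explicit}
f(Y(t))-f(\xs)\le4L\|Y_0-\xs\|^2\,\ee^{-\pTM t},\qquad t\ge0 .
\end{equation}
\end{thm}

\begin{proof}
(a) The first claim is Lemma~\ref{lem:exact}. Together with Lemma~\ref{lem:spiral}, it gives $\pwc/2\le\rS\le\rQ$. Clearly $\rP\le\rS$. Lemma~\ref{lem:popov} gives the two remaining inequalities, since $d<1$ means $r>(a+hm)/3$.

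\smallskip
(b) Let $r=\pTM/2$. Some point mass satisfies~\eqref{eq:feas} at $r$. This is immediate if $r=\rQ$, and it follows from Lemmas~\ref{lem:one} and~\ref{lem:TM} if $r<\rQ$. Hence $\rS\le r$, and (a) gives equality. At the trial exponent $(a+hm)/3$ we have $d=1$ and $q=E>0$, so this exponent is less than $\rQ$. By (a), $\pTM\ge\frac23(a+hm)>\frac43\sqrt\mu$.

To construct the example, normalize $r=1$. Let $s=-1+\ii\omega$, where $\omega$ carries the point mass. Let $\varepsilon_2$ be the scalar trajectory for the cost $\frac{m+\ell}4(\cdot)^2$ with $Y_2(0)=1$ and $\dot Y_2(0)=0$. For this curve, Lemma~\ref{lem:int} gives
\[
D_2(t,t')=\tfrac18(\ell-m)^2\big(Y_2(t)-Y_2(t')\big)^2 .
\]
The function $Y_2$ is a damped linear oscillator released from rest. So for small $t_0>0$, we have $\dot Y_2<0$ on $(0,3t_0]$ and $Y_2(t)\le Y_2(3t_0)$ for $t\ge3t_0$.

Let $\varepsilon_1$ be a smooth planar curve that equals $0$ on $[0,t_0]$ and $\ee^{st}$ on $[2t_0,\infty)$. Put $\psi_1(t)=-\int_t^\infty\ip{u_1}{\dot w_1}$. For $t\ge2t_0$, this is the function $\psi$ used for the spiral in Lemma~\ref{lem:exact}. Thus $D_1\ge0$ when both times are at least $2t_0$, and $D_1=0$ when both are at most $t_0$. For all other pairs,
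\[
|D_1|\le C\min\{1,|t-t'|^2\},\qquad D_2\ge C^{-1}\min\{1,|t-t'|^2\}
\]
for some $C$. Hence $\eta^2D_1+D_2\ge0$ for small $\eta>0$. By Lemma~\ref{lem:int}, $(\eta\varepsilon_1,\varepsilon_2)$ is a trajectory in $\real^3$. It has $\dot Y(0)=0$ and $\|Y(t)\|\ge\eta(1-h)\ee^{-t}$ for $t\ge2t_0$. Strong convexity gives the lower bound.

\smallskip
(c) Take $r=\rQ$ and normalize $r=1$. If $R+x|J|\Theta$ is negative at some $x$, it stays negative for slightly smaller $r$, and then $\pTM<2\rQ$.

Suppose first that $\Delta\le0$. Then $d=0$ and $0\le q\le1$. For $x>q$,
\[
R+x|J|\Theta=(x-q)\big(x-q_\ell+jx\Theta(x)\big).
\]
At $x=q$, the last factor equals $-(\ell-m)(1-h-hq\Theta(q))$. This is negative because $h<\frac18$ and $\Theta(q)<2$. So $\pTM<2\rQ$.

Now suppose that $\Delta>0$. Then $q=0$ and $d=2S/(B-S)$, and $E>0$ gives $d<1$. As $x\downarrow0$, we have $R+x|J|\Theta=Nx+o(x)$, where
\[
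N=d(d+j)-(1-d)q_\ell=1+j-\kappa(1-d^2)=\sigma\Gamma(\theta)/B
\]
by~\eqref{eq:norm} and~\eqref{eq:TMnorm}. Thus $\Gamma<0$ implies $\pTM<2\rQ$.

We next determine the sign of $\Gamma$. We have $U-10B=14\rho-11\rho^2+10\rho^3-4\rho^4\ge0$. The subtracted term in~\eqref{eq:Gamma} equals $\frac U{2B}\big(2-\frac{d(1-d)}{1+2d}\big)$, so it is at least $\frac{35}4$. For $\theta\ge\frac18$ this gives $\Gamma\le\frac{49}8+\frac32-\frac{35}4<0$. On $(0,\frac18]$, the expansion $\Delta=1-10\theta^2+2\theta^3+6\theta^4-4\theta^5+\theta^6$ and the definitions of $B$ and $U$ give
\[
0.9\le S\le1,\qquad B\ge2.9,\qquad|S'|\le1.4,\qquad|B'|\le0.5,\qquad|U'|\le12 .
\]
On this interval, the first term of $\Gamma$ has derivative at most $-63$, and the other terms contribute less than $20$. Since $\Gamma(0+)=\infty$, the zero $\theta_0$ exists and is unique. Moreover, $N\ge0$ exactly when $\kappa\ge\kappa_0$.

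Let $\kappa\ge\kappa_0$. Put $y=\dot\varepsilon+\varepsilon$, $\zeta=\dot y+y$ and $z=y+d\varepsilon$. Consider the Lyapunov function
\[
V=(\ell-m)g(Y)+\frac{q_\ell}{2d}\|z\|^2+\frac12\Big(d(1+j)+\frac Nd\Big)\|y\|^2,
\]
which is uniformly comparable to $\|\xi\|^2$. We have
\[
u=-\zeta-dy,\qquad w=\zeta+(d+j)y+q_\ell\varepsilon,\qquad \dot z+z=-u .
\]
The inequality $\psi\le\ip uw$ gives $(\partial_t+2)(\ell-m)g(Y)\le\ip u{j\zeta+q_\ell y+w}$. Therefore
\[
\dot V+2V\le\Big\langle u,(1+j)\zeta+\frac Nd\,y\Big\rangle+\Big(d(1+j)+\frac Nd\Big)\ip y\zeta=-(1+j)\|\zeta\|^2-N\|y\|^2\le0 .
\]
This proves $\pTM=2\rQ$.

It remains to compute the constant. Since $\theta\le\frac18$, equation~\eqref{eq:TMcoef} and the bounds above give
\[
\tfrac67\le d<1,\qquad \ell\ge64,\qquad m=1+d\le0.18\sqrt\ell,\qquad h^2\ell\le\tfrac12,\qquad ah\le\tfrac15 .
\]
Under~\eqref{eq:init}, it follows that $\|\dot\varepsilon(0)\|\le0.89\sqrt\ell\|Y_0\|$ and $\|\varepsilon(0)\|\le2\|Y_0\|$. Both $\|y(0)\|$ and $\|z(0)\|$ are at most $m\|Y_0\|+\|\dot\varepsilon(0)\|\le1.07\sqrt\ell\|Y_0\|$. The coefficients of $\|z\|^2$ and $\|y\|^2$ in $V$ sum to $\frac12(\ell-m+2d+dj)\le0.57(\ell-m)$. Hence $V(0)\le(\ell-m)v_0$, where $v_0=1.2\,\ell\|Y_0\|^2$.

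Consequently $g(Y)\le v_0\ee^{-2t}$ and $\|z\|\le\bar z\ee^{-t}$, where $\bar z^2=2dv_0/(1-h)$. From $\dot\varepsilon=-(1+d)\varepsilon+z$ and $\|\varepsilon(0)\|\le\bar z/d$, we get $\|\varepsilon\|\le\ee^{-t}\bar z/d$. So $Y=(1-hm)\varepsilon+hz$ has norm at most $(1-h)\ee^{-t}\bar z/d$. Finally,
\[
F(Y)=g(Y)+\tfrac m2\|Y\|^2\le(2+1/d)\,v_0\ee^{-2t}\le4\ell\|Y_0\|^2\ee^{-2t},
\]
which is~\eqref{eq:explicit} in the original units.
\end{proof}

\begin{rem}[Comparison for arbitrary parameters]
The rate in the main theorem of~\cite{SGK} is
\[
p^\star=\max_{\phi>0}\min\Big\{\frac a4,\ \frac{3M}{2a(1+\phi)},\ \frac\phi{h(1+\phi)},\ \frac{2a}{3+2/\phi}\Big\}.
\]
The two middle terms give $p^\star(\frac{2a}{3M}+h)\le1$. Since $m\ge M$, this yields $p^\star\le\frac{3m}{2(a+hm)}$. Also $\rQ\ge\min\{\frac a2,\frac m{a+hm}\}$. So even the weakest bound in part (a) gives $\pwc\ge\frac43p^\star$ for all parameters.
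\end{rem}

\begin{rem}[The Popov-type bound is not exact]
Take the TM parameters with $1<\kappa<\kappa_0$, and let $r=\rS<\rQ$. The inequality in~\eqref{eq:rS} holds at a point where $x|J|>0$ and $\Theta>1$. The inequality in~\eqref{eq:rP} is strict at that point, so $\rP<\rS$.
\end{rem}

\section{Numerical results}

The table lists approximate values of the rates for the TM parameters, in units of $\sqrt M$. They are evaluations of the formulas above and play no role in the proofs.
\[
\begin{array}{c|cccc}
\kappa&p^\star\text{ of \cite{SGK}}&\frac43\sqrt\mu\text{ of \cite{Maskan}}&\text{exact rate }\pTM&\text{quadratic rate }2\rQ\\\hline
4&0.49&1.56&1.98&2.45\\
16&0.50&1.53&1.74&1.87\\
400&0.51&1.44&1.47&1.47
\end{array}
\]
In these examples, the gain over~\cite{Maskan} is larger for better-conditioned costs. As $\kappa\to\infty$, Theorem~\ref{thm:main}(c) and~\eqref{eq:TMcoef} give
\[
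\pTM=\sqrt{2M}\big(1+\tfrac34\kappa^{-1/2}+O(\kappa^{-1})\big),\qquad
\tfrac43\sqrt\mu=\sqrt{2M}\big(1+\tfrac5{12}\kappa^{-1/2}+O(\kappa^{-1})\big).
\]
The bound of~\cite{Maskan} is therefore sharp to leading order, but not at the next order.

\section{Conclusion}

We determined the worst-case rate of the high-resolution TM model at every condition number. It is set by a quadratic cost when $\kappa\ge\kappa_0$, and by a single logarithmic spiral when $1<\kappa<\kappa_0$. For arbitrary parameters, we gave an exact characterization by measures, together with explicit two-sided bounds. Two questions remain. For $1<\kappa<\kappa_0$, we proved~\eqref{eq:rate} for every $p<\pTM$, but we did not compute the constant or settle the endpoint $p=\pTM$. For parameters that violate~\eqref{eq:cond}, we do not know in general how many frequencies the worst case requires.

\end{document}
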